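# Convergence rate of $k$-means with one spare centroid

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that samples $t$ points from a dataset and returns $k$ centroids cannot approach the optimal $k$-means cost faster than $1/\sqrt t$ in the worst case. Known $O(1/t)$ guarantees therefore need margin or clusterability assumptions. We show that one spare centroid replaces all such assumptions. On every dataset in the unit ball of $\mathbb R^d$, the best $k+s$ centroids for the sample, $1\le s\le k$, have expected cost at most
$$O\Big(\frac{k^2\ln(2\min\{kd,t\})}{s\,t}\Big)$$
above the global $k$-means optimum. No algorithm improves on this by more than a constant factor once $d$ and $t$ exceed $k^4$ and an absolute constant. On arbitrary streams of length $T$, one spare centroid lowers the regret from $\Omega(\sqrt T)$ to $O(k^2\min\{d,\ln^3 2T\})$. In fixed dimension, $O(k)$ centroids give logarithmic regret in polynomial time. The analysis rests on an exchange inequality that takes the place of strong convexity.

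## 1 Introduction

Stochastic $k$-means [8, 26] clusters a large dataset by looking only at random samples of it. Tang and Monteleoni [29] proved that it approaches a local optimum at rate $O(1/t)$, with constants depending on the size and the margins of the dataset. For strongly clusterable data and suitable seeds, they obtained the same rate towards a global optimum. Can $O(1/t)$ convergence to the globally optimal cost hold on *every* dataset? Can it be uniform in the size, the geometry and the dimension of the data? Does it need random sampling at all?

Let $P$ be a distribution on the closed unit ball $\mathbb B\subset\mathbb R^d$, for example the uniform distribution on a dataset. For a tuple $C$ of centroids, put
$$f_C(x):=\min_{c\in C}\|x-c\|^2,\qquad \phi(C):=E_{x\sim P}f_C(x),\qquad \phi_{opt}:=\min_{|C|=k}\phi(C).$$

With exactly $k\ge2$ centroids, no uniform $O(1/t)$ bound exists. Every algorithm that uses $t$ samples has expected excess cost $\Omega(1/\sqrt t)$ on some dataset, whatever its running time [2, 5]. The hard datasets have different solutions of nearly equal cost, which the sample cannot rank.

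We allow the algorithm $s$ spare centroids, $1\le s\le k$, and keep $\phi_{opt}$ as the benchmark, with no approximation factor. The main case is $s=1$. Our first result concerns the plainest algorithm of this kind.

> **Algorithm 1: sampled $k$-means with $s$ spare centroids**
>
> 1. Draw $x_1,\dots,x_t$ independently from $P$.
> 2. Return $k+s$ centroids in $conv\{x_1,\dots,x_t\}$ whose average cost on the sample is within $\epsilon\ge0$ of the least achievable with $k+s$ centroids.

The restriction to the convex hull loses nothing, because projecting a centroid onto the hull increases no distance to a sample point. We assume that the output is a measurable function of the sample.

A spare centroid need not lower the optimal cost appreciably. On $n$ orthonormal points it saves only $1/n$. Its value is that it saves a lot whenever two good solutions disagree.

**Notation:** $Pg$ is the mean of $g$ under $P$, and $P_tg$ is its mean on the sample. We write $g_\pm:=\max\{\pm g,0\}$ and $f_c:=f_{\{c\}}$. Balls $B(x,r)$ are closed. Tuples of centroids and datasets may contain repetitions. The notation $a\lesssim b$ means $a\le Kb$ for an absolute constant $K$. On $\mathbb B\times\mathbb B$, the function $f_c(x)$ takes values in $[0,4]$ and is $4$-Lipschitz in each argument. Finally,
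$$L:=\min\{d,\ \ln(2kd),\ \ln(2t)\}.$$

## 2 Related work and our contributions

Analyses of stochastic $k$-means on general data establish convergence to stationary points [27, 29]. Convergence to the global optimum has mostly been studied as a statistical question. The lower bounds of [2, 5] were followed by dimension-free upper bounds of order $\sqrt{k/t}$ up to logarithms [3, 13]. The minimax order for large $t$ was recently determined to be $k^{-2/d}\sqrt{k\min\{d,\ln k\}/t}$ [22]. Levrard obtained the rate $1/t$ under a margin condition [17] and asked how generally fast rates can occur [18]. For arbitrary streams, Cohen-Addad et al. [11] obtained regret $\tilde O(\sqrt T)$.

**Extra centroids.** Bicriteria algorithms use extra centroids to improve multiplicative approximation factors [1, 21]. We use them to change the rate of convergence. Our exchange step is related to the swaps used to analyze local search [16].

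**Fast rates by improper learning.** Predicting outside the comparison class gives fast rates for the squared loss [4], and offset processes explain this [19]. Abstention has a similar effect in classification [9]. The closest idea to ours is that of Bhaskara et al. [6], who showed that receiving the better of two probed experts gives regret independent of the horizon. Applied to a grid of $k$-means solutions, that idea uses $2k$ centroids and pays for the dimension. We need only one extra centroid, and our bounds hold in any dimension.

**Our contributions.** The table compares worst-case guarantees against the best $k$ centroids. To our knowledge, its last column contains the first uniform fast rates for $k$-means that assume only boundedness.

| Setting | $k$ centroids | $k+s$ centroids |
|---|---|---|
| $t$ samples, excess cost | $\Omega(t^{-1/2})$ | $O\big(k^2L/(st)\big)$ (Theorem 1) |
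| arbitrary stream, regret | $\Omega(T^{1/2})$ | $O\big((k^2/s)\min\{d,\ln^32T\}\big)$ (Theorem 3) |

Theorem 2 shows that Theorem 1 is sharp in all four parameters when $d$ and $t$ are large. Theorem 4 gives a one-pass algorithm that runs in polynomial time in fixed dimension.

Theorems 1–3 concern the information in the data. Step 2 of Algorithm 1 can be carried out in time $t^{O(kd)}$ [15], regardless of the size of the dataset, but it is NP-hard in general [20]. We make no claim that the update rule of [8, 26] attains these rates.

## 3 Revisiting optimal solutions: exchanges and descriptions

This section isolates the two geometric facts that we use. The first shows how a spare centroid exploits disagreement between solutions. The second bounds the information needed to describe a centroid.

### 3.1 An exchange inequality

Let $C$ be the output of Algorithm 1, let $C^*$ be any $k$ centroids, and put $g:=f_C-f_{C^*}$. The usual analysis starts from $P_tg\le\epsilon$. With spare centroids, we can also compare $C$ with a solution containing all of $C^*$ and part of $C$. This gives an additional term $P_t|g|$.

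**Lemma 1.** *Let $N_1$ be the number of sample points at distance more than $1/d$ from $C^*$, and let $\eta:=s/(4k+3s)$. Then*
$$P_t\big(g+\eta|g|\big)\le 2\epsilon-\frac{N_1}{8kd^4t}.$$

The term $\eta|g|$ will absorb the sampling noise. The term containing $N_1$ is needed only for the bound $\ln(2kd)$ in $L$.

### 3.2 Short descriptions of centroids

A *code* is a countable indexed family of objects $v$ with lengths $\ell(v)\ge0$ satisfying $\sum_ve^{-\ell(v)}\le1$. Tuples of codewords form a code when their lengths are added.

**Definition 1 (Description cost).** A finite set $Z\subset\mathbb B$ has description cost at most $\Gamma$ if there are codes $\mathcal N_1,\mathcal N_2,\dots$ of points of $\mathbb B$ with the following property. For every $c\in conv(Z)$ there are $c_l\in\mathcal N_l$ such that
$$\max_{z\in Z}|f_c(z)-f_{c_l}(z)|\le4\cdot2^{-l}\quad\text{for all }l,\qquad \sum_{l\ge1}2^{-l}\ell(c_l)\le\Gamma .$$

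**Lemma 2.** *Up to an absolute constant factor, the description cost of $Z$ is at most each of the following:*

1. *$d$;*
2. *$\ln(2|Z|)$;*
3. *$\ln(2d|Z'|)$, for any finite $Z'\subset\mathbb B$ such that every point of $Z$ is within $1/d$ of $Z'$.*

The usual dimension-free covers have length of order $4^l\ln|Z|$ at level $l$, which is too much here. Part 2 uses $Z$ twice: the centroid lies in its convex hull, and losses are evaluated only at its points.

## 4 Convergence analysis with spare centroids

We first state a deviation inequality that serves for both random samples and arbitrary streams. We then outline and state the main theorems. Complete proofs are in the appendices.

### 4.1 Inequality for a process with an absolute-value offset

Let $(\mathcal G_i)$ be a filtration. For $i\le t$, let $\sigma_i$ be a uniform sign that is independent of $\mathcal G_i$ and $\mathcal G_{i+1}$-measurable. An *array* is a family of numbers $g=(g_i^+,g_i^-)_{i\le t}$. It is *predictable* if $g_i^+$ and $g_i^-$ are $\mathcal G_i$-measurable. For $0<\eta\le1/2$, define
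$$D(g):=\sum_{i=1}^t\Big(g_i^{\sigma_i}-g_i^{-\sigma_i}-\eta\,|g_i^{-\sigma_i}|\Big).$$

**Lemma 3.** *Let $m:=\lceil\log_2t\rceil$, let $\mathcal V_1,\dots,\mathcal V_m$ be codes of predictable arrays, and let $y\ge0$. With probability at least $1-2e^{-y}$,*
$$D(g)\lesssim\frac1\eta\Big(1+y+\sum_{l=1}^m2^{-l}\ell(v_l)\Big)$$
*simultaneously for all arrays $g$ with $\|g\|_\infty\le4$ and all $v_l\in\mathcal V_l$ with $\|g-v_l\|_\infty\le4\cdot2^{-l}$.*

The array $g$ itself need not be predictable. The proof approximates $g_+$ and $g_-$ from below, as in chaining with brackets. All increments are then nonnegative, so a single offset pays for every scale.

### 4.2 Proof sketch of main theorems

For Algorithm 1, we pair each sample point with an independent copy. Lemma 2 describes the output on the doubled sample at cost $O(kL)$. Lemma 3 then bounds $Pg$ by $P_t(g+\eta|g|)+O(kL/(\eta t))$, and Lemma 1 controls the first term.

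**Theorem 1.** *There is an absolute constant $K$ such that the following holds for all $d,t\ge1$, all $1\le s\le k$, all $\delta\in(0,1)$ and every distribution on $\mathbb B$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\phi(C)-\phi_{opt}\le2\epsilon+K\,\frac ks\cdot\frac{kL+\ln(1/\delta)}{t}.$$
*In particular, for $\epsilon=0$ we have $E\phi(C)-\phi_{opt}\lesssim k^2L/(st)$.*

**Remark:** With one spare centroid, the rate is $O(k^2\ln(2kd)/t)$ in dimension $d$, and $O(k^2\ln(2t)/t)$ uniformly over all dimensions. With a fixed proportion of spare centroids, $k^2$ becomes $k$.

For the lower bound, we hide $k-1$ slightly heavier points among many rare orthonormal points. Their extra weight outweighs $s$ spare centroids, but the sample cannot locate most of them.

**Theorem 2.** *There are absolute constants $c_0,K_0>0$ with the following property. Let $k\ge2$, $1\le s\le k$ and $\min\{d,t\}\ge\max\{k^4,K_0\}$. For every algorithm, possibly randomized, that maps $t$ samples to $k+s$ centroids, there is a finite dataset in $\mathbb B$ on which*
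$$E\phi(C)-\phi_{opt}\ge c_0\,\frac{k^2\ln\min\{d,t\}}{s\,t}.$$

**Remark:** In this range $L\le2\ln\min\{d,t\}$. Theorems 1 and 2 therefore determine the minimax rate up to absolute constants, and Algorithm 1 attains it.

Now let $x_1,\dots,x_T\in\mathbb B$ be an arbitrary sequence. An online algorithm knows $T$ and draws centroids $C^t$ from a law that depends on $x_1,\dots,x_{t-1}$. Its *regret* is
$$\sum_{t=1}^TEf_{C^t}(x_t)-\min_{|C|=k}\sum_{t=1}^Tf_C(x_t).$$
On independent samples from $P$, a regret bound $R$ gives $\frac1T\sum_tE\phi(C^t)\le\phi_{opt}+R/T$. The lower bounds of [2, 5] thus force regret $\Omega(\sqrt T)$ when there is no spare centroid.

By the minimax theorem, we may assume that the sequence has a known law and use posterior sampling, as in [10, 25]. We draw two solutions from the posterior and play all of the first together with $s$ centroids of the second. This again produces an absolute-value offset. To remove the dimension, we describe each centroid by a short run of stochastic $k$-means steps and perceptron corrections.

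**Theorem 3.** *For all $d,T\ge1$ and $1\le s\le k$, there is an online algorithm with $k+s$ centroids whose regret on every sequence in $\mathbb B$ is*
$$\lesssim\frac{k^2}{s}\min\{d,\ \ln^3(2T)\}.$$

**Remark:** In every finite dimension, this bound does not grow with $T$. The algorithm comes from solving a large finite game and is not efficient.

With more centroids there is an explicit algorithm. As in [14], it learns a fractional solution and rounds it. The extra fractional mass permits a constant learning rate, and the extra centroids make the rounding lossless.

> **Algorithm 2: one-pass $k$-means with fractional centroids**
>
> Fix a grid $\mathcal N\subset\mathbb B$ of covering radius at most $1/T$ and size $(O(T))^d$. Fix a $1$-net $S$ of $B(0,2)$ with $|S|\le5^d$. Let $y$ be the uniform measure on $\mathcal N$ of total mass $2k$. In each round:
>
> 1. For $o\in\mathcal N$, let $r_o$ be the least radius with $y(B(o,r_o))\ge1/2$. Scan these balls by increasing radius, keeping each one that is disjoint from those already kept.
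> 2. Play the points $o+r_oS$ for all kept balls, projected onto $\mathbb B$, together with $4k$ independent draws from $y/(2k)$.
> 3. Round the new data point to $x\in\mathcal N$. Let $\rho$ be the least radius with $y(B(x,\rho))\ge1$, and set $a_c:=(\rho^2-\|x-c\|^2)_+$ for $c\in\mathcal N$.
> 4. Multiply each $y_c$ by $e^{a_c/4}$, and rescale $y$ to total mass $2k$.

**Theorem 4.** *Algorithm 2 plays at most $4(5^d+1)k$ centroids and has regret $O(kd\ln 2T)$ on every sequence in $\mathbb B$. For fixed $d$, its running time is polynomial in $k$ and $T$.*

## 5 Discussion and open problems

The $1/\sqrt t$ barrier for $k$-means depends on returning exactly $k$ centroids. One more centroid removes it for every bounded distribution, and also removes the $\sqrt T$ barrier for arbitrary streams.

Several questions remain. We do not know the sharp dependence on $k$ when $d$ or $t$ is below $k^4$, or the best power of $\ln T$ in Theorem 3. Theorem 4 uses exponentially many centroids in $d$, and $(1+\varepsilon)k$ may suffice in fixed dimension. Finally, implementations of mini-batch $k$-means relocate rarely used centroids. Can a relocation rule enforce an approximate form of Lemma 1 on a broad class of datasets?

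## References

[1] A. Aggarwal, A. Deshpande, R. Kannan. Adaptive sampling for $k$-means clustering. APPROX, 2009.

[2] A. Antos. Improved minimax bounds on the test and training distortion of empirically designed vector quantizers. IEEE Trans. Inform. Theory 51, 2005.

[3] G. Appert, O. Catoni. New bounds for $k$-means and information $k$-means. arXiv:2101.05728.

[4] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NIPS, 2007.

[5] P. Bartlett, T. Linder, G. Lugosi. The minimax distortion redundancy in empirical quantizer design. IEEE Trans. Inform. Theory 44, 1998.

[6] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala. Online learning and bandits with queried hints. ITCS, 2023.

[7] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[8] L. Bottou, Y. Bengio. Convergence properties of the $k$-means algorithms. NIPS, 1994.

[9] O. Bousquet, N. Zhivotovskiy. Fast classification rates without standard margin assumptions. Information and Inference 10, 2021.

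[10] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.

[11] V. Cohen-Addad, B. Guedj, V. Kanade, G. Rom. Online $k$-means clustering. AISTATS, 2021.

[12] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.

[13] C. Fefferman, S. Mitter, H. Narayanan. Testing the manifold hypothesis. J. Amer. Math. Soc. 29, 2016.

[14] D. Fotakis, G. Piliouras, S. Skoulakis. Efficient online learning for dynamic $k$-clustering. ICML, 2021.

[15] M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG, 1994.

[16] T. Kanungo et al. A local search approximation algorithm for $k$-means clustering. Comput. Geom. 28, 2004.

[17] C. Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. Ann. Statist. 43, 2015.

[18] C. Levrard. Quantization/clustering: when and why does $k$-means work? arXiv:1801.03742.

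[19] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.

[20] M. Mahajan, P. Nimbhorkar, K. Varadarajan. The planar $k$-means problem is NP-hard. Theoret. Comput. Sci. 442, 2012.

[21] K. Makarychev, Y. Makarychev, M. Sviridenko, J. Ward. A bi-criteria approximation algorithm for $k$-means. APPROX, 2016.

[22] Optimal rates for learning $k$-means. arXiv:2612.45100.

[23] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[24] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR 16, 2015.

[25] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR 17, 2016.

[26] D. Sculley. Web-scale $k$-means clustering. WWW, 2010.

[27] G. So, G. Mahajan, S. Dasgupta. Convergence of online $k$-means. AISTATS, 2022.

[28] M. Talagrand. Regularity of Gaussian processes. Acta Math. 159, 1987.

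[29] C. Tang, C. Monteleoni. Convergence rate of stochastic $k$-means. arXiv:1610.04900.

## Appendix A: proofs for Section 3

**Proof of Lemma 1.** Let $\theta:=s/(k+s)$. Form $C'$ from $C^*$ and a uniformly random choice of $s$ of the $k+s$ centroids of $C$. Always $f_{C'}(x)\le f_{C^*}(x)$. With probability at least $\theta$, a centroid of $C$ nearest to $x$ is chosen, and then $f_{C'}(x)\le f_{C^*}(x)-g_-(x)$. Since $P_tf_C\le P_tf_{C'}+\epsilon$ for every choice, averaging gives
$$P_tg\le\epsilon-\theta P_tg_-.\tag{1}$$

Next, some $c^*\in C^*$ is the nearest centroid of at least $N_1/k$ of the points counted by $N_1$. Add to $C^*$ the centroid $c^*+\rho u$, where $\rho:=1/(2d^2)$ and $u$ is a uniformly random unit vector. No loss increases, and the loss of each of those points drops by at least $2\rho\langle x-c^*,u\rangle_+-\rho^2$. Since $E|u_1|\ge Eu_1^2=1/d$ and $\|x-c^*\|>1/d$, the expected drop is at least $\rho/d^2-\rho^2=1/(4d^4)$. This solution has $k+1\le k+s$ centroids, so
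$$P_tg\le\epsilon-\frac{N_1}{4kd^4t}.\tag{2}$$

Finally, $\eta=\theta/(4-\theta)$, which gives the identity $g+\eta|g|=(1+\eta)(g+\frac\theta2g_-)$. Average (1) and (2), and use $1\le1+\eta\le2$. ∎

The next proof uses the majorizing measure theorem [28]; see also [23, Chapter 12]. Throughout, $G$ is a standard Gaussian vector in $\mathbb R^d$.

**Theorem (Talagrand).** *Every nonempty compact $F\subset\mathbb R^d$ carries a probability measure $\mu$ such that*
$$\sup_{c\in F}\int_0^\infty\sqrt{\ln\frac1{\mu(B(c,r))}}\,dr\lesssim E\sup_{c\in F}\langle G,c\rangle .$$

**Proof of Lemma 2.**

*Part 1.* Let $\mathcal N_l$ be a $2^{-l}$-net of $\mathbb B$ with at most $(3\cdot2^l)^d$ points. Give each point the length $d\ln(3\cdot2^l)$.

*Part 2.* Put $F:=conv(Z)$, $\|v\|_Z:=\max_{z\in Z}|\langle v,z\rangle|$ and $w:=\sqrt{2\ln(2|Z|)}$. Then $E\|G\|_Z\le w$. For $c,c'\in F$ and $z\in Z$,
$$|f_c(z)-f_{c'}(z)|=|\langle c-c',\,c+c'-2z\rangle|\le4\|c-c'\|_Z.\tag{3}$$

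Take $\mu$ from Talagrand's theorem. Fix $c\in F$ and write $H(r):=\ln(1/\mu(B(c,r)))$. The function $H$ is nonincreasing, vanishes for $r\ge2$, and satisfies $\int_0^\infty\sqrt H\lesssim w$.

For $\Delta=2^{-l-1}$, let $\nu_\Delta$ be the law of $c'+\rho G$, where $c'\sim\mu$ is independent of $G$ and $\rho:=\Delta/(2w)$. This measure does not depend on $c$. The set $U:=\{v:\|v\|_Z\le\Delta\}$ is symmetric, and $\Pr(\rho G\in U)\ge1/2$ by Markov's inequality.

We now use the Gaussian shift argument from the proof of the dual Sudakov inequality [23, Section 3.3]. Averaging the Gaussian density at $v+u$ and $v-u$ gives
$$\Pr(\rho G\in v+U)\ge e^{-\|v\|^2/(2\rho^2)}\Pr(\rho G\in U).$$
Hence, for every $r>0$,
$$\ln\frac1{\nu_\Delta(c+U)}\le\ln2+H(r)+\frac{2r^2w^2}{\Delta^2}.$$
Let $r_\Delta:=\inf\{r>0:H(r)\le r^2w^2/\Delta^2\}$. Letting $r\downarrow r_\Delta$, we get
$$\ln\frac1{\nu_\Delta(c+U)}\le\ln2+\frac{3r_\Delta^2w^2}{\Delta^2}.\tag{4}$$
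If $r<r_\Delta$, then $1/\Delta<\sqrt{H(r)}/(rw)$. Summing a geometric series over the dyadic values of $\Delta$ therefore gives
$$\sum_\Delta\frac{r_\Delta^2w^2}{\Delta}=w^2\int_0^\infty2r\sum_{\Delta:\,r<r_\Delta}\frac1\Delta\,dr\le4w\int_0^\infty\sqrt{H(r)}\,dr\lesssim w^2.\tag{5}$$

It remains to turn $\nu_\Delta$ into a code. For each integer $h\ge1$, choose a maximal subset of $\{c'\in F:\nu_\Delta(c'+U)\ge e^{-h}\}$ whose pairwise $\|\cdot\|_Z$-distances exceed $2\Delta$. The corresponding translates of $U$ are disjoint, so the subset has at most $e^h$ points. Put them in $\mathcal N_l$ with length $2h$. This is a code because $\sum_{h\ge1}e^{-h}\le1$.

By (4) and maximality, there is $c_l\in\mathcal N_l$ with $\|c-c_l\|_Z\le2^{-l}$ and $\ell(c_l)\lesssim1+r_\Delta^2w^2/\Delta^2$. Now (3) gives the required accuracy, and (5) gives $\sum_l2^{-l}\ell(c_l)\lesssim w^2$.

*Part 3.* Every $c\in conv(Z)$ is within $1/d$ of some $c'\in conv(Z')$. When $2^{-l}\ge6/d$, use level $l+1$ of the code that Part 2 gives for $Z'$, applied to $c'$. By the Lipschitz property, the error on $Z$ is at most $12/d+2\cdot2^{-l}\le4\cdot2^{-l}$. These levels contribute $O(\ln(2|Z'|))$.

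At the remaining levels, use Part 1. They contribute
$$\sum_{l:\,2^{-l}<6/d}2^{-l}d\ln(3\cdot2^l)\lesssim\ln(2d).\qquad∎$$

## Appendix B: proof of Lemma 3

Let $\gamma:=\eta/3$. For an array $u$, define the linear functional
$$W_\sigma(u):=\sum_i\big[(1-\gamma)u_i^{\sigma_i}-(1+\gamma)u_i^{-\sigma_i}\big]=\sum_i\big[\sigma_i(u_i^+-u_i^-)-\gamma(u_i^++u_i^-)\big].$$
Since $\frac{1+\gamma}{1-\gamma}\le1+\eta$ and $\frac{1-\gamma}{1+\gamma}\ge1-\eta$, splitting $g$ into its positive and negative parts gives
$$D(g)\le\frac{W_\sigma(g_+)}{1-\gamma}+\frac{W_{-\sigma}(g_-)}{1+\gamma}.\tag{6}$$
We bound $W_\sigma(g_+)$ outside an event of probability $e^{-y}$. The same argument applied to $-\sigma$, $-g$ and $-v_l$ bounds the other term.

*One predictable array.* Let $u$ be predictable with entries in $[0,b]$, and let $\lambda:=2\gamma/b$. Then
$$E\big[e^{\lambda\sigma_i(u_i^+-u_i^-)}\mid\mathcal G_i\big]\le e^{\lambda^2(u_i^+-u_i^-)^2/2}\le e^{\lambda\gamma(u_i^++u_i^-)}.$$
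Thus $Ee^{\lambda W_\sigma(u)}\le1$, and for every $a\ge0$,
$$\Pr\Big(W_\sigma(u)>\frac{ba}{2\gamma}\Big)\le e^{-a}.\tag{7}$$

*All scales.* Put $b_l:=4\cdot2^{-l}$. For each tuple $(v_1,\dots,v_l)\in\mathcal V_1\times\dots\times\mathcal V_l$, define entrywise
$$w_0:=0,\qquad w_l:=\max\{0,v_1-b_1,\dots,v_l-b_l\},\qquad u_l:=\min\{w_l-w_{l-1},\,4b_l\}.$$
The array $u_l$ is predictable, with entries in $[0,4b_l]$. By (7) and a union bound, with probability at least $1-e^{-y}$, every $l$ and every tuple satisfy
$$W_\sigma(u_l)\le\frac{2b_l}\gamma\Big(y+l+\sum_{j\le l}\ell(v_j)\Big).\tag{8}$$

On this event, let $g$ and $v_1,\dots,v_m$ be as in the lemma. Then $g_+-2b_l\le w_l\le g_+$ for $0\le l\le m$. In particular $w_l-w_{l-1}\le2b_{l-1}=4b_l$, so $u_l=w_l-w_{l-1}$. Also $W_\sigma(g_+-w_m)\le2b_mt\le8$. Summing (8) gives
$$W_\sigma(g_+)\le8+\frac2\gamma\Big(4y+8+8\sum_{l\le m}2^{-l}\ell(v_l)\Big).$$
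Together with (6), this proves the lemma. ∎

## Appendix C: proofs of Theorem 1 and Theorem 2

**Proof of Theorem 1.** Fix an optimal solution $C^*\subset\mathbb B$ with $k$ centroids. Let $g$, $N_1$ and $\eta$ be as in Lemma 1, so that $s/(7k)\le\eta\le1/7$.

Draw $2t$ independent points $z_i^\pm$ from $P$ and independent signs $\sigma_i$. Run Algorithm 1 on $x_i:=z_i^{-\sigma_i}$. The points $z_i^{\sigma_i}$ then form an independent sample. View $g$ as the array $g_i^\pm=g(z_i^\pm)$, and set
$$Y:=D(g)-\frac{N_1}{8kd^4}.$$
By Lemma 1,
$$E[Y\mid x_1,\dots,x_t]=t\,Pg-t\,P_t(g+\eta|g|)-\frac{N_1}{8kd^4}\ge t\big(\phi(C)-\phi_{opt}-2\epsilon\big).\tag{9}$$

To bound $Y$, condition on all the points $z_i^\pm$ and call their set $Z$. Let $N$ count those at distance more than $1/d$ from $C^*$, with multiplicity. Let $Z'$ consist of these points and $C^*$. By Lemma 2, the description cost of $Z$ is $O(\Gamma)$, where
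$$\Gamma:=\min\{d,\ \ln(4t),\ \ln(2d(k+N))\}.$$

For every choice of signs, the centroids of $C$ lie in $conv(Z)$. Let $\mathcal V_l$ consist of the arrays $f_{C'}-f_{C^*}$, with $C'\in\mathcal N_l^{k+s}$ and lengths added over the centroids. These arrays do not depend on the signs, and taking a minimum over centroids preserves uniform error bounds. Since $k+s\le2k$, Lemma 3 gives an absolute constant $K_1\ge1$ such that
$$D(g)\le\frac{K_1}\eta(k\Gamma+y)\tag{10}$$
with probability at least $1-2e^{-y}$.

Under the same conditioning, $N_1$ is a sum of independent Bernoulli variables with total mean $N/2$. Chernoff's bound gives $\Pr(N_1<N/4)\le e^{-N/16}$. Hence $N\le4N_1+16y$ with probability at least $1-e^{-y}$. Put $A:=32K_1k^2d^4/\eta$, so that $\ln A\lesssim\ln(2kd)$. On this event,
$$\ln(2d(k+N))\le\ln(2kd)+\ln A+\frac NA,\qquad\frac{K_1k}{\eta}\cdot\frac NA\le\frac{N_1}{8kd^4}+y.$$
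Combining these bounds with (10), there is a deterministic $a\lesssim k/s$ such that
$$\Pr\big(Y>a(kL+y)\big)\le3e^{-y}\qquad\text{for all }y\ge0.$$

Integrating gives $E\exp\big(Y/(2a)-kL/2\big)\le4$. By Jensen's inequality, the same holds with $Y$ replaced by its conditional expectation in (9). Markov's inequality now shows that, with probability at least $1-\delta$,
$$t\big(\phi(C)-\phi_{opt}-2\epsilon\big)\le a\big(kL+2\ln(4/\delta)\big).$$
Since $kL\ge\ln2$, this is the first claim. Integrating over $\delta$ gives the second. ∎

**Proof of Theorem 2.**

*The datasets.* Put
$$k':=k-1,\qquad\beta:=4s/k'\le8,\qquad M:=\lfloor\min\{d,t\}^{1/8}\rfloor .$$
For $K_0$ large, $\ln M\ge12$. Choose a rational $p$ with
$$\frac{\ln M}{8\beta^2t}\le p\le\frac{\ln M}{4\beta^2t}.$$
Since $k'M\le d$, we can take $k'M$ orthonormal vectors $e_i$ and split them into $k'$ groups of size $M$. Choose one *heavy* vector in each group, uniformly and independently, and call their set $J$.

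Let $P_J$ give mass $(1+\beta)p$ to each heavy vector, mass $p$ to every other $e_i$, and the remaining mass to the origin. The total mass off the origin does not depend on $J$. For $K_0$ large it satisfies
$$w:=k'(M+\beta)p\le\frac{k^3M\ln M}t\le t^{-1/8}\ln t\le\frac1{20}.$$
All masses are rational, so $P_J$ is uniform on a finite dataset. Placing centroids at the origin and at the heavy vectors shows that
$$\phi_{opt}\le w-k'(1+\beta)p.\tag{11}$$

*The cost of any output.* Given the sample, let $\bar p_i$ be the posterior mean of the mass of $e_i$. The posterior expected cost of the output is its cost under the distribution with these masses. This is at least the cost of its Voronoi clustering with each cluster served by its own mean.

That cost equals $w$ minus one saving for each cluster. A cluster $A$ without the origin saves
$$\frac{\sum_{i\in A}\bar p_i^2}{\sum_{i\in A}\bar p_i}\le\max_{i\in A}\bar p_i.$$
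There are at most $k'+s$ such clusters. The cluster containing the origin saves at most $9pw/(1-w)\le p/2$.

Let $S$ consist of the $k'+s$ vectors with the largest $\bar p_i$, with ties broken in a fixed order, and put $h:=|S\cap J|$. The preceding bounds give
$$E\phi(C)\ge w-\frac p2-(k'+s)p-\beta p\,Eh.\tag{12}$$

*Few heavy vectors are found.* Let $Q$ spread the mass $w$ evenly over the $e_i$ and put the rest at the origin. Then
$$KL(P_J\|Q)\le\chi^2(P_J\|Q)\le k'\beta^2p.$$
Suppose the sample were drawn from $Q$, independently of $J$, with $S$ the same function of the sample as before. If $S$ has $n_r$ vectors in group $r$, then
$$E\big[M^h\mid S\big]\le\prod_r(1+n_r)\le e^{|S|}\le e^{3k'}.$$
We use the variational inequality $E_\mu F\le KL(\mu\|\nu)+\ln E_\nu e^F$ [7, Chapter 4]. Apply it with $F=h\ln M$ to the two joint laws of $J$ and the sample. Under the true law,
$$Eh\cdot\ln M\le tk'\beta^2p+3k'\le\frac{k'}2\ln M.$$
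So $Eh\le k'/2$. By (11) and (12), the expected excess cost, averaged over $J$, is at least
$$p\Big(\frac{\beta k'}2-s-\frac12\Big)\ge\frac{ps}2\ge\frac{k'^2\ln M}{256\,s\,t}.$$
Some $J$ attains at least this average. ∎

## Appendix D: proofs of Theorem 3 and Theorem 4

### Describing a running mean

Fix $0<\Delta\le1/2$ and write $H:=1+\ln T$. In round $t\le T$, two queries $z_t^+,z_t^-\in\mathbb B$ are shown, and then a point $x_t\in\mathbb B$ is revealed.

A *program* maintains a state $(w,b)\in\mathbb R^d\times\mathbb R$, initially $(0,0)$. It answers a query $z$ with $\|z\|^2-2\langle w,z\rangle+b$. It consists of a finite list of instructions of two kinds:

- Just before a specified query $z$, make a *correction* $w\leftarrow w\pm\Delta z$ or $b\leftarrow b\pm\Delta$.
- At the end of a specified round $t$, make a *step* $w\leftarrow(1-a)w+ax_t$, with a specified $a\in\{1,\frac12,\dots,\frac1T,\Delta\}$.

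There are at most $10T^2$ possible instructions. Programs therefore form a code if a program with $j$ instructions has length $(j+1)\ln(20T^2)$. The answers of a fixed program in round $t$ depend only on what has been shown before $x_t$ is revealed.

**Lemma 4.** *Fix all queries and points, and a set $I\subset\{1,\dots,T\}$. Let $c^t$ be the mean of the $x_i$ with $i\in I$ and $i<t$, or $0$ if there are none. Some program with at most $13H/\Delta$ instructions answers every query $z$ of every round $t$ within $3\Delta$ of $\|z-c^t\|^2$.*

**Proof.** We combine random subsampling, in the manner of Maurey, with the perceptron argument [12]. We construct a random program, using our knowledge of the current mean $c$.

Before each query $z$, correct $w$ as long as $|\langle w-c,z\rangle|>\Delta$. With the appropriate sign, each correction lowers $\|w-c\|^2$ by at least $\Delta^2$. Likewise correct $b$ as long as $|b-\|c\|^2|>\Delta$. Each such correction lowers this difference by $\Delta$. The answer is then accurate to within $3\Delta$.

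Suppose that $t$ is the $N$-th element of $I$, so that $c$ moves to $(1-\frac1N)c+\frac1Nx_t$. If $N\le1/\Delta$, make a step with $a=1/N$. This does not increase $\|w-c\|$.

If $N>1/\Delta$, make a step with $a=\Delta$ with probability $1/(N\Delta)$. The new $w$ has mean $(1-\frac1N)w+\frac1Nx_t$ and total variance at most
$$\frac\Delta N\|x_t-w\|^2\le\frac\Delta N\big(2\|w-c\|^2+8\big).$$
Since $(1-\frac1N)^2+\frac{2\Delta}N\le1$, the expectation of $\|w-c\|^2$ grows by at most $8\Delta/N$.

The quantity $\|w-c\|^2$ starts at zero and is nonnegative. So the expected number of corrections of $w$ is at most $8H/\Delta$. The total variation of $\|c\|^2$ is at most $\sum_N4/N\le4H$, so $b$ needs at most $4H/\Delta$ corrections. The expected number of steps is at most $H/\Delta$. Some realization therefore has at most $13H/\Delta$ instructions. ∎

### Proof of Theorem 3

*Reduction to a known law.* Round the data to a finite $1/T$-net of $\mathbb B$. All centroids below lie in $\mathbb B$, so this changes the regret by at most $8$. Allow as centroids only the origin and means of at most $T$ net points.

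There are now finitely many sequences and finitely many deterministic online algorithms. By von Neumann's minimax theorem, it suffices to find, for every law on sequences, an algorithm with the stated expected regret under that law.

*Reference centroids.* For each sequence, fix an optimal clustering into $k$ clusters. We use one of two choices of reference centroids $R^t$, taking the mean of an empty set to be $0$:

- (a) the means of the $k$ clusters;
- (b) the means of the parts of these clusters that arrive before round $t$.

In both cases,
$$\sum_tf_{R^t}(x_t)\le\min_{|C|=k}\sum_tf_C(x_t)+4kH.\tag{13}$$
This is clear for (a). For (b), adding $x$ as the $N$-th point of a cluster with current mean $c$ raises that cluster's cost by $(1-\frac1N)\|x-c\|^2\ge\|x-c\|^2-\frac4N$. Summing over all points gives (13).

*The algorithm.* In round $t$, draw $A$ and $A'$ independently from the conditional law of $R^t$ given $x_1,\dots,x_{t-1}$. Play $A$ together with a uniformly random choice of $s$ of the $k$ centroids of $A'$.

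Condition on the past, and put $m_t(x):=Ef_A(x)$ and $\eta:=s/(2k)$. A centroid of $A'$ nearest to $x$ is played with probability at least $s/k$. By symmetry and Jensen's inequality, every $x$ satisfies
$$Ef_{C^t}(x)\le m_t(x)-\frac skE\big(f_A(x)-f_{A'}(x)\big)_+\le m_t(x)-\eta\,E|f_A(x)-m_t(x)|.\tag{14}$$

*Symmetrization.* Following [24], generate the sequence as follows. Given the past, draw $z_t^+$ and $z_t^-$ independently from the conditional law of $x_t$ given $x_1,\dots,x_{t-1}$. Then draw a uniform sign $\sigma_t$, and set $x_t:=z_t^{\sigma_t}$ and $x_t':=z_t^{-\sigma_t}$. Let $\mathcal G_t$ be generated by all the pairs and signs drawn before $\sigma_t$.

Given $x_1,\dots,x_{t-1}$, the point $x'_t$ is independent of the whole sequence. Hence $(R^t,x_t')$ has the same conditional law as $(A,x_t)$. Put $g_t:=m_t-f_{R^t}$. Then $Eg_t(x_t')=0$, and (14) gives
$$\sum_tE\big[f_{C^t}(x_t)-f_{R^t}(x_t)\big]\le\sum_tE\big[g_t(x_t)-g_t(x_t')-\eta|g_t(x_t')|\big]=E\,D(g),\tag{15}$$
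where $g$ is the array $g_t(z_t^\pm)$. Its entries lie in $[-4,4]$.

*Codes.* The array $m_t(z_t^\pm)$ is predictable. For choice (a), let $\mathcal V_l$ consist of the arrays $m_t-f_{C'}$, where $C'$ is a $k$-tuple from the net in Part 1 of Lemma 2. On every outcome, this gives approximations with $\sum_l2^{-l}\ell(v_l)\lesssim kd$.

For choice (b), let $\mathcal V_l$ be indexed by $k$-tuples of programs with $\Delta=2^{-l}$. The array of a tuple is $m_t$ minus the least of the $k$ answers, and it is predictable. Apply Lemma 4 to each cluster. On every outcome, it gives $v_l$ with
$$\|g-v_l\|_\infty\le3\cdot2^{-l},\qquad\ell(v_l)\lesssim k\,2^l\ln^2(2T).$$
Summing over the $\lceil\log_2T\rceil$ levels gives $\sum_l2^{-l}\ell(v_l)\lesssim k\ln^3(2T)$.

Use the better of the two choices and integrate the tail bound of Lemma 3. This yields
$$E\,D(g)\lesssim\frac{k^2}s\min\{d,\ln^3(2T)\}.$$
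For choice (a), inequality (13) holds without the term $4kH$. For choice (b), that term is absorbed by the bound $(k^2/s)\ln^3(2T)$. The theorem now follows from (13) and (15). ∎

### Proof of Theorem 4

*Rounding.* The kept balls are disjoint and each has mass at least $1/2$, so there are at most $4k$ of them. This gives the number of centroids. The running time is immediate from the description of the algorithm.

We claim that, for every $x\in\mathcal N$ and $r\ge0$,
$$\Pr\big(C^t\cap B(x,r)=\emptyset\big)\le\big(1-y(B(x,r))\big)_+.\tag{16}$$
If the ball has mass $q<1/2$, the random draws miss it with probability at most $e^{-2q}\le1-q$.

Otherwise we use the standard greedy piercing argument for balls. The ball contains $B(x,r_x)$, which meets a kept ball $B(o,r_o)$ with $r_o\le r_x$. Hence it contains a ball of radius $r_o$ whose center is within $2r_o$ of $o$, and so it contains a point of $o+r_oS$. Projection onto $\mathbb B$ does not increase the distance from that point to $x$. This proves (16).

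Integrating (16) over $u=r^2$ gives
$$Ef_{C^t}(x)\le\int_0^{\rho^2}\big(1-y(B(x,\sqrt u))\big)\,du=\rho^2-\langle y,a\rangle.\tag{17}$$
On the other hand, any $k$ centroids $C^*\subset\mathcal N$ satisfy
$$f_{C^*}(x)\ge\rho^2-\sum_{c\in C^*}a_c.\tag{18}$$

*Learning.* We use the exponential weights argument [12]. Since $a_c\in[0,4]$ and $e^u\le1+2u$ on $[0,1]$, Step 4 multiplies the total mass by at most $\exp(\langle y,a\rangle/(4k))$ before rescaling. No point ever holds more than the total mass. Therefore every $c\in\mathcal N$ satisfies
$$\sum_ta_c^t\le4\ln|\mathcal N|+\frac1k\sum_t\langle y^t,a^t\rangle .$$
Sum this over $c\in C^*$ and combine it with (17) and (18). On the rounded sequence, the regret against $C^*$ is at most $4k\ln|\mathcal N|$. Rounding the data and the optimal centroids to $\mathcal N$ adds at most $12$. Since $\ln|\mathcal N|\lesssim d\ln(2T)$, the theorem follows. ∎
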